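# Matching the sensitivity of both versions of principal Hessian directions: a fifth-power threshold in single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The response-based and residual-based versions of principal Hessian directions (PHD) are sensitive to different observations. We ask whether one estimator can have, at every observation, no more influence than a fixed multiple of the smaller of the two. For single-index models with standard normal predictors, finite fourth moments and non-zero average Hessian, let $R$ and $\Lambda$ denote the standardized linear trend and curvature. We construct an estimator, requiring no knowledge of the link function, for which the multiple tends to one as $R/\Lambda^5\to0$. The exponent five cannot be lowered: there are smooth models with $R\le3\Lambda^5$ in which every regular estimator needs an arbitrarily large multiple. The multiple is also unbounded over ordered probit models with three categories.

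## 1. Introduction

When two methods estimate the same quantity, an influence analysis often finds that each is the more sensitive to some observations. This may be a shortcoming of both methods, which a third method would remove, or it may be forced by the estimation problem. The purpose of this paper is to decide between these explanations for principal Hessian directions.

Let $Y$ be a univariate response and $\boldsymbol X$ a predictor of dimension $p\ge2$. We work with the single-index model

$$Y=f(\boldsymbol\beta^\top\boldsymbol X,\varepsilon),\qquad\|\boldsymbol\beta\|=1,\tag{1}$$

where $f$ is unknown and the error $\varepsilon$, possibly a vector, is independent of $\boldsymbol X$. The target is the effective dimension reduction (e.d.r.) space spanned by $\boldsymbol\beta$.

Li [5] proposed two versions of PHD, one based on the response and one on the least squares residual. Cook [3] examined their behavior under linear trends. Lue [6] proposed trimming influential observations, and Prendergast and Garnham [8] applied PHD to the ranks of the response to limit the effect of extreme values. Prendergast and Smith [9] derived the influence of an observation on each version and continued this analysis in [10]. In [9] they found observations favoring either version, and so recommended using both.

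These studies concern particular estimators. Lower bounds over classes of estimators are available for the supremum of the influence function; see Hampel *et al.* [4] and, for semiparametric models, Shen [11]. A bound on the supremum does not tell us whether the advantages of two estimators at individual observations can be combined.

Our first aim is to compute the *price* of combining them. This is the smallest factor within which a regular estimator can match the better version of PHD at every observation. Under the normality, moment and smoothness conditions of Sections 2 and 3, an adaptation of the duality argument in [4; 11] gives an exact formula. We use it in Section 4 to show that the price is unbounded even for an ordered probit model.

Our second and main aim is to find how weak the linear trend must be to guarantee a bounded price. The two versions have the same influence when there is no trend, so one might expect it to suffice that the trend is small compared with the curvature. Section 5 shows that the correct comparison is with the fifth power of the standardized curvature. All proofs are in the Appendix.

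## 2. The two versions of principal Hessian directions

Let $(Y,\boldsymbol X)\sim G$ satisfy (1), and let $\mu_y$ and $\sigma_y$ be the mean and standard deviation of $Y$. Put

$$U=\boldsymbol\beta^\top\boldsymbol X,\quad\boldsymbol W=\boldsymbol X-U\boldsymbol\beta,\quad\alpha=E(YU),\quad\lambda=E\{(Y-\mu_y)U^2\}.$$

**Condition 2.1.** *$\boldsymbol X\sim N_p(\mathbf0,\boldsymbol I_p)$, $E(Y^4)<\infty$ and $\lambda\ne0$.*

As in the examples of [9], the predictor is standardized at $G$, but the estimators are not given this information. The least squares slope is $\alpha\boldsymbol\beta$ and the average Hessian is $\lambda\boldsymbol\beta\boldsymbol\beta^\top$. We measure trend and curvature by

$$R=|\alpha|/\sigma_y,\qquad\Lambda=|\lambda|/\sigma_y,$$

so that $R$ is the multiple correlation coefficient.

Write $t=y-\mu_y-\lambda$ and $T=Y-\mu_y-\lambda$, and define

$$A(y,u)=tu-\alpha,\qquad B(y,u)=u(t-\alpha u).$$

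We will often use the identities

$$E(T)=-\lambda,\qquad E(TU)=\alpha,\qquad E(TU^2)=0.\tag{2}$$

Let $b$ be a functional whose values are unit vectors, with signs chosen so that $\boldsymbol\beta^\top b\ge0$, and suppose that $b(G)=\boldsymbol\beta$. Its influence function $\boldsymbol\psi(y_0,\boldsymbol x_0)$ is the right derivative at $\epsilon=0$ of $b(G_\epsilon)$, where $G_\epsilon=(1-\epsilon)G+\epsilon\Delta_{(y_0,\boldsymbol x_0)}$ and $\Delta$ denotes a point mass. The Relative Increase in Sine of [9] is then $\mathrm{RIS}(b)=\|\boldsymbol\psi(y_0,\boldsymbol x_0)\|$.

Let $u_0$ and $\boldsymbol w_0$ be the values of $U$ and $\boldsymbol W$ at $\boldsymbol x_0$. By Theorem 4.1 of [9] and its proof, under Condition 2.1 the $y$-based and $r$-based functionals $b^y$ and $b^r$ have influence functions $A(y_0,u_0)\boldsymbol w_0/\lambda$ and $B(y_0,u_0)\boldsymbol w_0/\lambda$. Hence

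$$\mathrm{RIS}_{\min}:=\min\{\mathrm{RIS}(b^y),\mathrm{RIS}(b^r)\}=e_*(y_0,u_0)\|\boldsymbol w_0\|,\qquad e_*=\frac{\min(|A|,|B|)}{|\lambda|}.$$

## 3. Regular estimators and the price of matching both versions

A lower bound on influence requires some restriction on the functional. For example, a functional that discards all atoms before applying PHD has zero RIS, but it cannot be applied to data. We impose the usual requirement that the influence function also describes the response to smooth changes in the model [4, Chapter 4].

**Condition 3.1.** *The pair $(Y,U)$ has a density $q(y,u)$ with respect to $\nu(dy)\,du$, for some $\sigma$-finite measure $\nu$, and $q$ is locally absolutely continuous in $u$. The score $J=-\partial_uq/q$ satisfies $E\{(1+U^2)J^2\}<\infty$.*

The response may be discrete. For a matrix $\boldsymbol M$ and a vector $\boldsymbol v$, let $G^\theta$ be the distribution of $(Y,\boldsymbol X+\theta(\boldsymbol{MX}+\boldsymbol v))$. For small $\theta$ this is a single-index model with normal predictor and direction proportional to $(\boldsymbol I_p+\theta\boldsymbol M^\top)^{-1}\boldsymbol\beta$. Its score at $\theta=0$ is

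$$S=(J\boldsymbol\beta+\boldsymbol W)^\top(\boldsymbol{MX}+\boldsymbol v)-\operatorname{tr}\boldsymbol M.$$

**Definition 3.1.** *A functional $b$ is regular at $G$ if its influence function exists everywhere, $E\|\boldsymbol\psi\|^2<\infty$, and the following hold for all $\boldsymbol M$ and $\boldsymbol v$:*

i) *$b(G^\theta)$ spans the e.d.r. space of $G^\theta$ for small $\theta$;*

ii) *the derivative of $b(G^\theta)$ at $\theta=0$ is $E(\boldsymbol\psi S)$.*

Given i), property ii) says that

$$E(\boldsymbol\psi S)=-(\boldsymbol I_p-\boldsymbol\beta\boldsymbol\beta^\top)\boldsymbol M^\top\boldsymbol\beta.\tag{3}$$

Both versions of PHD are regular (see A.1). Consistency is required only under affine changes of the predictor, so our lower bounds also cover estimators that know the link function and the error distribution.

**Definition 3.2.** *The price $\mathcal C(G)$ is the infimum of those $C$ for which some functional $b$, regular at $G$, satisfies $\mathrm{RIS}(b)\le C\,\mathrm{RIS}_{\min}$ at every $(y_0,\boldsymbol x_0)$.*

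For upper bounds we use one-step corrections [1] of PHD, with estimating functions of the type studied by Ma and Zhu [7]. At a distribution $F$, let $\boldsymbol\mu_F$ and $\boldsymbol\Sigma_F$ be the mean and covariance of the predictor. Let $\boldsymbol a_F$ be an eigenvector of

$$\boldsymbol\Sigma_F^{-1}E_F\{(Y-E_FY)(\boldsymbol X-\boldsymbol\mu_F)(\boldsymbol X-\boldsymbol\mu_F)^\top\}$$

for the eigenvalue of largest modulus, scaled so that $\boldsymbol a_F^\top\boldsymbol\Sigma_F\boldsymbol a_F=1$. We consider those $F$ with finite fourth moments for which this determines $\boldsymbol a_F$ up to sign. Set

$$U_F=\boldsymbol a_F^\top(\boldsymbol X-\boldsymbol\mu_F),\qquad\boldsymbol W_F=\boldsymbol\Sigma_F^{-1}(\boldsymbol X-\boldsymbol\mu_F)-U_F\boldsymbol a_F.$$

Given a function $g_F(y,u)$, define the unit vector

$$b(F)\ \propto\ \boldsymbol a_F-\frac{E_F\{g_F(Y,U_F)\boldsymbol W_F\}}{E_F\{\partial_ug_F(Y,U_F)\}},\tag{4}$$

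omitting the correction if its denominator is zero.

At any single-index model with normal predictor and non-zero average Hessian, $\boldsymbol a_F$ spans the e.d.r. space [5]. Moreover, $\boldsymbol W_F$ has mean zero and is independent of $(Y,U_F)$. The correction therefore vanishes, and (4) is Fisher consistent at all such models in its domain.

## 4. Attainable bounds on influence

Throughout, $\ell(u)=\ell_0+\ell_1u$ denotes an affine function. For a continuous function $e(y,u)\ge0$ with $E\{e(Y,U)^2\}<\infty$, put

$$\rho(e)=\inf_\ell E\{e(Y,U)\,|J-\ell(U)|\}.$$

The following theorem is proved in A.2.

**Theorem 4.1.** *Assume Conditions 2.1 and 3.1.*

(a) *If a regular functional satisfies $\mathrm{RIS}(b)\le e(y_0,u_0)\|\boldsymbol w_0\|$ for $G$-almost every observation, then $\rho(e)\ge1$.*

(b) *If $\rho(e)>1$, then some regular functional of the form (4) satisfies this bound at every observation.*

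*In particular, $\mathcal C(G)=1/\rho(e_*)$, whatever the dimension $p$.*

The functional in (b) is tuned to $G$. We first apply the theorem to a class of models in which the price is bounded (see A.3).

**Corollary 4.1.** *Let $Y=f(U)+\sigma\varepsilon$ satisfy Condition 2.1, where $\sigma>0$, $\varepsilon\sim N(0,1)$, $f$ is locally absolutely continuous and $E\{(1+U^2)f'(U)^2\}<\infty$. Then*

$$\mathcal C(G)\le8\,\frac{|E\{Uf'(U)\}|}{E|Uf'(U)|}\le8.$$

*Example* 4.1. Take $f(u)=\cos(2u-\pi/4)$, as in Example 4.2 of [9]. The RIS of each version of PHD is free of $\sigma$, but $\mathcal C(G)=O(\sigma)$ as $\sigma\downarrow0$ (see A.3). For small noise, one estimator therefore improves on both versions everywhere by a large factor.

The remaining examples use the standard normal latent variable

$$Z=\frac{\boldsymbol\beta^\top\boldsymbol X+\sigma\varepsilon}{(1+\sigma^2)^{1/2}},\qquad\boldsymbol X\sim N_p(\mathbf0,\boldsymbol I_p),\quad\varepsilon\sim N(0,1).\tag{5}$$

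*Example* 4.2. Consider the ordered probit model

$$Y=\kappa\,1\{Z>0\}+1\{Z>c\},$$

where $c\approx0.738$ and $\kappa\approx3.30$ solve the equations in A.5. There is a constant $c_1>0$ such that, for every $0<\sigma\le1$, every regular functional satisfies

$$\mathrm{RIS}(b)>\frac{c_1}{\sigma}\,\mathrm{RIS}_{\min}+\frac14\|\boldsymbol w_0\|\tag{6}$$

on a set of positive probability. The second term shows that the difference in influence, as well as the ratio, remains substantial as $\sigma\downarrow0$.

For small $\sigma$, the information about $\boldsymbol\beta$ in this model comes from observations near the two cut points. In the limit, those at the first cut point have no influence on $b^r$. At the second, the middle category has no influence on $b^r$ and the top category has none on $b^y$. An estimator sharing all three properties would have no information left to use.

## 5. Weak linear trends

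### 5.1. A third version of PHD

We now choose $g_F$ in (4) without reference to the link function. Compute $\mu_y,\sigma_y,\alpha,\lambda,T$ and $A$ from the distribution of $(Y,U_F)$ under $F$. If $\alpha=0$, take $g_F=A$. Otherwise, put

$$m=E_F|T|,\qquad\delta=(|\alpha|\sigma_y^4/m^5)^{1/2},\qquad\tau(u)=|\alpha|(1+u^2).$$

Let $\zeta$ be the odd function that equals $0$ on $[0,1]$, $(x-1)^2/2$ on $[1,2]$ and $x-3/2$ on $[2,\infty)$. Define $k=\tau\,\zeta(A/\tau)$. Over the disc $\ell_0^2+\ell_1^2\le1$, let $\ell$ be the minimizer of least norm of the convex function

$$\Psi(\ell)=E_F\big[\delta|k|\{\ell(U_F)^2+U_F^2\}^{1/2}-k\,\ell(U_F)\big].$$

Finally, set

$$g_F=k-\delta|k|\chi,\qquad\chi(u)=\frac{\ell(u)}{\{\ell(u)^2+u^2\}^{1/2}},\tag{7}$$

with $g_F(y,0)=0$. We denote the resulting functional (4) by $b^*$. Changing the sign of $\boldsymbol a_F$ changes only the sign of (4).

The function $k$ shrinks $A$ until it is no larger in modulus than either $A$ or $B$. The second term in (7) restores the two moment conditions that remove the effect of estimating the predictor mean and covariance.

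### 5.2. The fifth-power threshold

The proof of our main result is in A.6 and A.7.

**Theorem 5.1.** *There are absolute constants $c_0,C_0,\Lambda_0>0$ such that the following hold for every $p\ge2$.*

(a) *If $G$ satisfies Condition 2.1 and $R\le c_0\Lambda^5$, then at every observation*

$$\mathrm{RIS}(b^*)\le\big\{1+C_0(R/\Lambda^5)^{1/2}\big\}\,\mathrm{RIS}_{\min}.$$

*If Condition 3.1 also holds, then $b^*$ is regular, and the factor in braces is an upper bound for $\mathcal C(G)$.*

(b) *For every $0<\Lambda_1\le\Lambda_0$, the price $\mathcal C(G)$ is unbounded over the models that satisfy Conditions 2.1 and 3.1 and have*

$$\Lambda\ge\Lambda_1,\qquad R\le3\Lambda_1^5.$$

*Remark* 5.1. By (b), no condition of the form $R\le c\Lambda^j$ with $c>0$ and $j<5$ guarantees a bounded price. The estimator in (b) may be tuned to $G$, whereas the single functional $b^*$ serves for all the models in (a).

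*Example* 5.1. The models for (b) are as follows. Fix $0<h<1$, take $Z$ from (5), and let $\mathcal E$ be an independent standard exponential variable. Define

$$V=\operatorname{sign}(Z)\Big(Z^2-\frac{2h^2}{1-h^2}\mathcal E\Big)_+^{1/2},\qquad s(v)=\begin{cases}v,&v\le1,\\1/v,&v>1,\end{cases}$$

and

$$Y=s(V)+\{d_0+d_1\operatorname{sign}(Z)\}1\{V=0\},$$

where

$$d_0=-h^{-3}E\{s(V)Z^2\},\qquad d_1=(\pi/2)^{1/2}h^{-2}\big[1-E\{s(V)Z\}\big].$$

For small $h$ and $\sigma$, most observations lie close to one of the curves $A=0$ and $B=0$. The curvature is dominated by rare large responses for which the index is near zero. We show that $\Lambda$ is of order $h^{1/2}$, that $R$ is of order $h^{5/2}$, and that for fixed small $h$ the price is at least a constant multiple of $1/\sigma$.

## 6. Conclusion

For single-index models with standard normal predictors, the trade-off observed by Prendergast and Smith [9] can sometimes be removed and is sometimes unavoidable for regular estimators. Under the conditions of Corollary 4.1 the price is at most eight. It is unbounded over ordered probit models. Over all models satisfying our conditions, a bounded price is guaranteed when $R\le c_0\Lambda^5$, and this guarantee fails when $c_0$ is replaced by 3.

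These results concern influence functions. We make no claim about finite-sample performance or breakdown, and $b^*$ is not a bounded-influence estimator. We have not determined the best constant in the threshold, nor the corresponding threshold for several indices.

## Appendix A: Technical details

### A.1. Preliminaries

Let $\boldsymbol P=\boldsymbol\beta\boldsymbol\beta^\top$. Under $G$, the vector $\boldsymbol W\sim N_p(\mathbf0,\boldsymbol I_p-\boldsymbol P)$ is independent of $(Y,U)$. Functions inside expectations are evaluated at $(Y,U)$ unless indicated otherwise. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\phi_h$ for the $N(0,h^2)$ density.

Assume Condition 3.1, and let $g$ be locally absolutely continuous in $u$, with $g$ and $\partial_ug$ square integrable. For almost every $y$, both $gq$ and its derivative are integrable in $u$, so the derivative integrates to zero. Hence $E(gJ)=E(\partial_ug)$. Suppose also that

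$$E(g)=E(gU)=0,\qquad D:=E(\partial_ug)\ne0.\tag{8}$$

The part of $S$ that is odd in $\boldsymbol W$ is $J\boldsymbol\beta^\top\boldsymbol{MW}+\boldsymbol W^\top(U\boldsymbol{M\beta}+\boldsymbol v)$. It follows that $\boldsymbol\psi=-g\boldsymbol W/D$ satisfies (3). By (2), both $A$ and $B$ satisfy (8) with $D=-\lambda$, so both versions of PHD are regular.

**Lemma A.1.** *Assume Condition 2.1, and choose signs so that $\boldsymbol\beta^\top\boldsymbol a_F\ge0$. Suppose that $g=g_G$ satisfies (8). Along each contamination path, suppose that the functions $g_\epsilon=g_{G_\epsilon}$ are differentiable in $u$ and that:*

i) *$|g_\epsilon|+|\partial_ug_\epsilon|$ is bounded by a fixed multiple of $(1+|y|)(1+|u|)$ for small $\epsilon\ge0$;*

ii) *whenever $u_\epsilon\to u$, we have $g_\epsilon(y,u_\epsilon)\to g(y,u)$ and, if $u\ne0$, also $\partial_ug_\epsilon(y,u_\epsilon)\to\partial_ug(y,u)$.*

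*Then (4) has influence function $-g(y_0,u_0)\boldsymbol w_0/D$. Under Condition 3.1 it is regular.*

*Proof.* At $G$, the matrix defining $\boldsymbol a_F$ is $\lambda\boldsymbol P$, whose non-zero eigenvalue is simple. Hence $\boldsymbol a_\epsilon=\boldsymbol a_{G_\epsilon}$ has a derivative $\dot{\boldsymbol a}$ at zero. The corresponding $U_\epsilon$ and $\boldsymbol W_\epsilon$ are affine functions of $\boldsymbol X$ with coefficients differentiable in $\epsilon$.

Since $E_G\{g_\epsilon(Y,U)\boldsymbol W\}=\mathbf0$, the numerator in (4), divided by $\epsilon$, equals

$$\begin{aligned}
g_\epsilon\{y_0,U_\epsilon(\boldsymbol x_0)\}\boldsymbol W_\epsilon(\boldsymbol x_0)
&+(1-\epsilon)E_G\Big\{\frac{g_\epsilon(Y,U_\epsilon)-g_\epsilon(Y,U)}{\epsilon}\boldsymbol W\Big\}\\
&+(1-\epsilon)E_G\Big\{g_\epsilon(Y,U_\epsilon)\frac{\boldsymbol W_\epsilon-\boldsymbol W}{\epsilon}\Big\}.
\end{aligned}$$

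The first term tends to $g(y_0,u_0)\boldsymbol w_0$. By the mean value theorem and dominated convergence, the second tends to $D(\boldsymbol I_p-\boldsymbol P)\dot{\boldsymbol a}$. The third tends to the expectation of $g$ times an affine function of $\boldsymbol X$, which is zero by (8).

The denominator tends to $D$. Normalization to unit length projects the derivative by $\boldsymbol I_p-\boldsymbol P$, so the terms in $\dot{\boldsymbol a}$ cancel and the stated influence function remains. Regularity follows from Fisher consistency and the calculation preceding the lemma. ∎

### A.2. Proof of Theorem 4.1

For a unit vector $\boldsymbol\gamma\perp\boldsymbol\beta$, take $(\boldsymbol M,\boldsymbol v)$ equal in turn to $(\mathbf0,\boldsymbol\gamma)$, $(\boldsymbol\gamma\boldsymbol\beta^\top,\mathbf0)$ and $(\boldsymbol\beta\boldsymbol\gamma^\top,\mathbf0)$. The scores are $\boldsymbol\gamma^\top\boldsymbol W$ multiplied by $1$, $U$ and $J$ respectively. Multiply (3) by $\boldsymbol\gamma^\top$ and sum over an orthonormal basis of $\boldsymbol\beta^\perp$. For every $\ell$ this gives

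$$E[\boldsymbol\psi^\top\boldsymbol W\{J-\ell(U)\}]=-(p-1).$$

If $\|\boldsymbol\psi\|\le e\|\boldsymbol W\|$, then the left side has modulus at most $(p-1)E\{e|J-\ell(U)|\}$. This proves (a).

For (b), let $\mathcal D$ consist of the smooth, compactly supported functions on $\mathbb R^2$ with $|g|\le e$. For any square-integrable $H(Y,U)$,

$$\sup_{g\in\mathcal D}E(gH)=E(e|H|).$$

To see this, approximate $\operatorname{sign}(H)$ in $L^1(e|H|\,dG)$ by a continuous, compactly supported function bounded by one. Multiply it by $(e-\eta)_+$ for a small $\eta>0$, and mollify at a scale on which $e$ varies by less than $\eta$ near the support.

The set $\mathcal K=\{(E(gJ),E(g),E(gU)):g\in\mathcal D\}$ is convex and symmetric. Its support function at $(x_1,x_2,x_3)$ is

$$E(e|x_1J+x_2+x_3U|)\ge|x_1|\rho(e),$$

so its closure contains $(\rho(e),0,0)$. By symmetry, the origin is in the relative interior of $\mathcal K$. Since $\rho(e)>1$, it follows that $(1,0,0)\in\mathcal K$.

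Use the corresponding $g$ as $g_F$ for all $F$. It satisfies (8) with $D=1$, and Lemma A.1 proves (b). The formula for the price follows from $\rho(Ce_*)=C\rho(e_*)$. ∎

### A.3. Proofs for Corollary 4.1 and Example 4.1

Here $J=U-f'(U)\varepsilon/\sigma$, so Condition 3.1 holds. Integration by parts gives $\lambda=E\{Uf'(U)\}$. Given $U=u$ with $uf'(u)\ne0$, there are numbers $z_1,z_2,z_3$ such that

$$e_*|J-\ell(u)|=\frac{|uf'(u)|}{|\lambda|}\min(|\varepsilon-z_1|,|\varepsilon-z_2|)\,|\varepsilon-z_3|.$$

The measure $|z-z_3|\phi(z)\,dz$ has mass $N\ge\max\{(2/\pi)^{1/2},|z_3|\}$. Its density is at most $\phi(1)+|z_3|\phi(0)\le0.71N$. The points at distance greater than $d$ from both $z_1$ and $z_2$ therefore have measure at least $N(1-2.84d)$. Integrating over $d$ gives

$$E\{\min(|\varepsilon-z_1|,|\varepsilon-z_2|)\,|\varepsilon-z_3|\}\ge N/5.68>1/8.$$

Thus $\rho(e_*)\ge E|Uf'(U)|/(8|\lambda|)$, which proves the corollary.

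For the example, $|\varepsilon-z_3|\ge1$ throughout at least one of the intervals $(1,2)$ and $(-2,-1)$. Each interval has probability greater than $1/8$, so

$$\sigma\rho(e_*)\ge\tfrac18E\Big[|f'(U)|\big\{e_*(f(U),U)-2\sigma|U|/|\lambda|\big\}_+\Big].$$

For the cosine link, $f'(u)$, $A(f(u),u)$ and $B(f(u),u)$ are analytic and not identically zero. The right side therefore has a positive limit as $\sigma\downarrow0$. ∎

### A.4. Mixtures of truncated normal distributions

Let $Z$ be as in (5), let $\xi$ be generated from $Z$ using independent randomization, and let $Y=y_\xi$. Denote the resulting model by $G^{(\sigma)}$. Suppose that, for some $0<h\le1$ and intervals $I_\xi$, the pair $(\xi,Z)$ has distribution

$$\phi_h(z)1\{z\in I_\xi\}\,\Pi(d\xi)\,dz,\tag{9}$$

where $\Pi$ is $\sigma$-finite. Below, $\sum_v$ runs over the finite endpoints of $I_\xi$, and $\omega=(1+\sigma^2)^{-1/2}$.

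**Lemma A.2.** *Suppose that $G^{(0)}$ satisfies Condition 2.1, with parameters $\alpha$ and $\lambda$. Suppose that at $G^{(0)}$ we have $A(y_\xi,v)B(y_\xi,v)=0$ for every finite endpoint $v$ of $I_\xi$, and that*

$$\int\sum_v\phi_h(v)(1+|y_\xi|)(1+v^2)\,\Pi(d\xi)<\infty.\tag{10}$$

*Then, for $0<\sigma\le1$, the model $G^{(\sigma)}$ satisfies Conditions 2.1 and 3.1, with parameters $\omega\alpha$ and $\omega^2\lambda$. At this model there is an $\ell$ such that, for every $e\ge0$,*

$$E\{e|J-\ell(U)|\}\le\int\sum_v\phi_h(v)\,E\,e\{y_\xi,\omega(v+\sigma Z')\}\,\Pi(d\xi),\tag{11}$$

*where $Z'\sim N(0,1)$. For the function $e_*$ of $G^{(\sigma)}$, the right side is at most $C\sigma$, with $C$ independent of $\sigma$.*

*Proof.* Write $U=\omega\widetilde Z$ with $\widetilde Z=Z+\sigma Z'$, where $Z'=\omega(\sigma U-\varepsilon)$ is standard normal and independent of $(\xi,Z)$. This gives the stated parameters. The conditional density of $U$ given $Y$ is a normal convolution, and its score $J=E(Z'\mid Y,U)/(\omega\sigma)$ has all moments. Hence Condition 3.1 holds.

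The density of $(\xi,\widetilde Z)$ is $q_\xi(x)=\int_{I_\xi}\phi_h(z)\phi_\sigma(x-z)\,dz$. Direct differentiation gives

$$\Big(\partial_x+\frac{x}{h^2+\sigma^2}\Big)\{\phi_h(z)\phi_\sigma(x-z)\}=-\frac{h^2}{h^2+\sigma^2}\,\partial_z\{\phi_h(z)\phi_\sigma(x-z)\}.$$

Integrating over $I_\xi$ and using $h^2/(h^2+\sigma^2)\le\omega^2$, we obtain

$$\Big|q_\xi'(x)+\frac{xq_\xi(x)}{h^2+\sigma^2}\Big|\le\omega^2\sum_v\phi_h(v)\phi_\sigma(x-v).$$

Take $\ell(u)=u/\{\omega^2(h^2+\sigma^2)\}$. Then

$$J-\ell(U)=-\frac1\omega E\Big\{\frac{q_\xi'(\widetilde Z)}{q_\xi(\widetilde Z)}+\frac{\widetilde Z}{h^2+\sigma^2}\;\Big|\;Y,U\Big\},$$

and Jensen's inequality proves (11).

Finally, $1-\omega\le\sigma$. The values of $A$ and $B$ for $G^{(\sigma)}$ at $(y,\omega(v+\sigma z))$ therefore differ from their values for $G^{(0)}$ at $(y,v)$ by at most a constant times $\sigma(1+|y|)(1+v^2)(1+z^2)$. At an endpoint, one of the latter two values is zero. Since $\omega^2|\lambda|\ge|\lambda|/2$, the last assertion follows from (10). ∎

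### A.5. Proof for Example 4.2

At $\sigma=0$,

$$\mu_y=\kappa/2+1-\Phi(c),\qquad\alpha=\kappa\phi(0)+\phi(c),\qquad\lambda=c\phi(c).$$

The middle and top categories have $t=t_1$ and $t=t_1+1$, where $t_1=\kappa/2-\{1-\Phi(c)\}-c\phi(c)$. For $0<c<1$, set

$$\kappa=\frac{c/(1-c^2)-\phi(c)}{\phi(0)},\qquad\text{so that}\qquad\alpha=\frac c{1-c^2}.$$

The continuous function $t_1-\alpha c$ tends to $-1$ as $c\downarrow0$. It tends to $+\infty$ as $c\uparrow1$, because $2\phi(0)<1$. Choose $c$ with $t_1=\alpha c$. Then $\kappa>0$ and $t_1+1=\alpha/c$, so

$$B(\kappa,c)=0,\qquad A(\kappa+1,c)=0.$$

Also $B(y,0)=0$ for all $y$. Lemma A.2 thus applies with $h=1$ and counting measure on the three categories. For $e=(c_1/\sigma)e_*+1/4$, inequality (11) gives

$$\rho(e)\le c_1C+\tfrac14\{2\phi(0)+2\phi(c)\}\le c_1C+0.4.$$

This is less than one for small $c_1$, and Theorem 4.1(a) proves (6). ∎

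### A.6. Proof of Theorem 5.1(a)

The functional is invariant to rescaling of $Y$, so assume $\sigma_y=1$. Then

$$\Lambda\le\sqrt2,\qquad E(T^2)=1+\Lambda^2\le3,\qquad\Lambda\le m\le\sqrt3.$$

Put $\eta=(R/\Lambda^5)^{1/2}$, which we may assume is smaller than a suitable absolute constant. In this subsection, $C$ denotes an absolute constant that may change between lines. Suppose first that $\alpha\ne0$. The definition of $\delta$ gives

$$R=\delta^2m^5,\qquad\delta\le\eta,\qquad\delta m\le\eta\Lambda.\tag{12}$$

*Step 1: pointwise bounds.* We have $|A-B|=|\alpha||u^2-1|\le\tau$ and $|A-tu|\le\tau$. Also, $|\zeta(x)|\le(|x|-1)_+$ and $|\zeta(x)-x|\le3/2$. Hence

$$|k|\le\min(|A|,|B|,|tu|),\qquad|k-A|\le\tfrac32\tau.\tag{13}$$

With $x=A/\tau$,

$$\partial_uk=t\zeta'(x)+2|\alpha|u\{\zeta(x)-x\zeta'(x)\}.$$

Here $0\le\zeta'\le1$ and $|\zeta(x)-x\zeta'(x)|\le3/2$. Moreover, $\zeta'(x)=1$ unless $|tu|\le3\tau$.

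For $\ell$ in the unit disc and $u\ne0$,

$$|\chi'(u)|=\frac{|\ell_1u^2-\ell(u)u|}{\{\ell(u)^2+u^2\}^{3/2}}\le\frac2{|u|}.$$

The function $|\zeta|$ is continuously differentiable, and $k=O(u^2)$ as $u\to0$. Thus $g=k-\delta|k|\chi$ is differentiable in $u$ everywhere. Combining these bounds gives

$$|\partial_ug-t|\le|t|\,1\{|tu|\le3\tau\}+3|\alpha u|+3\delta(|t|+|\alpha u|).\tag{14}$$

Both (13) and (14) hold at any $F$, with the parameters of that distribution.

*Step 2: the moment conditions.* Let $\ell_0^2+\ell_1^2=1$ and $h=m^2/36\le1/12$. We claim that $P\{|\ell(U)|<h\}\le2h$. If $|\ell_1|\ge1/2$, the density of $\ell(U)$ is at most $2\phi(0)<1$. If $0<|\ell_1|<1/2$, every point of $[-h,h]$ is at distance at least $1/2$ from $\ell_0$, so the density there is at most $2\phi(1)<1$. If $\ell_1=0$, the probability is zero.

The event $\min\{|U|,|\ell(U)|\}<h$ therefore has probability at most $3h$. By the Cauchy–Schwarz inequality it contributes at most $3h^{1/2}=m/2$ to $E|T|$. Outside this event, $|U|\ell\chi\ge h^2/\sqrt2$. Since $\ell\chi\ge0$ everywhere,

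$$E(|TU|\,\ell\chi)\ge\frac{mh^2}{2\sqrt2}=c_2m^5\tag{15}$$

for an absolute constant $c_2>0$. This inequality, which is of Carlson type [2], is the source of the fifth power.

We have $E(\tau|\ell|)\le\sqrt6R$, and (2) gives $E(A\ell)=0$. From (13), $|k|\ge|TU|-5\tau/2$. It follows that

$$E(|k|\ell\chi)\ge c_2m^5-7R,\qquad|E(k\ell)|\le4R.$$

By (12), the outward radial derivative of $\Psi$ on the unit circle satisfies

$$\delta E(|k|\ell\chi)-E(k\ell)\ge\delta m^5(c_2-7\delta^2-4\delta)>0$$

when $\eta$ is small. Every minimizer is therefore interior, and $k$ is non-zero with positive probability. Two distinct affine functions of $U$ differ almost surely, so $\Psi$ is strictly convex and its minimizer is unique. The gradient of $\Psi$ there is $-(E(g),E(gU))$, and hence $E(g)=E(gU)=0$.

*Step 3: the denominator.* Hölder's inequality gives

$$\begin{aligned}
E\big[|T|1\{|TU|\le3\tau\}\big]&\le E\big\{|T|^{1/2}(3\tau/|U|)^{1/2}\big\}\\
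&\le(3R)^{1/2}(ET^2)^{1/4}\Big[E\Big\{\Big(\frac{1+U^2}{|U|}\Big)^{2/3}\Big\}\Big]^{3/4}\le CR^{1/2}.
\end{aligned}$$

Now $R\le R^{1/2}=\eta\Lambda^{5/2}\le2\eta\Lambda$. Thus (2), (12) and (14) yield

$$|D+\lambda|\le C(R^{1/2}+R+\delta m)\le C\eta\Lambda.\tag{16}$$

In particular, $D\ne0$ for small $\eta$, and (8) holds.

*Step 4: the influence function.* Along a contamination path, the quantities $\mu_y,\sigma_y,\alpha,\lambda,m$ and $\delta$ converge to their values at $G$. The objective functions converge pointwise to $\Psi$ by dominated convergence. They are uniformly Lipschitz on the disc, so the convergence is uniform, and their minimizers converge to the unique minimizer at $G$.

Condition ii) of Lemma A.1 now follows from (7) when $u\ne0$, and from $|g_F|\le(1+\delta)|tu|$ when $u=0$. Condition i) follows from (13) and (14). The lemma, together with (13) and (16), gives

$$\mathrm{RIS}(b^*)=\frac{|g(y_0,u_0)|\,\|\boldsymbol w_0\|}{|D|}\le\frac{1+\eta}{1-C\eta}\,\mathrm{RIS}_{\min}.$$

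This is the required bound when $c_0$ is small enough. The lemma also gives regularity under Condition 3.1.

If $\alpha=0$ at $G$, then $g=A=B$, and $\alpha$ and $\delta$ tend to zero along each contamination path. Bounds (13) and (14) give i) and ii) directly, whatever the minimizers. In this case $\mathrm{RIS}(b^*)=\mathrm{RIS}_{\min}$. ∎

### A.7. Proof of Theorem 5.1(b)

We first put Example 5.1 into the form (9). Let

$$Q(z)=\phi(z)/\phi_h(z)=h\exp\{(h^{-2}-1)z^2/2\}.$$

The definition of $V$ gives $P(|V|\le v\mid Z=z)=Q(v)/Q(z)$ for $0\le v\le|z|$.

Set $\xi=V$ when $V\ne0$. Otherwise set $\xi=0+$ or $0-$ according to the sign of $Z$. Then (9) holds with the following choices:

i) for $v\ne0$, $\Pi(dv)=|Q'(v)|\,dv$, with $I_v=(v,\infty)$ if $v>0$ and $I_v=(-\infty,v)$ if $v<0$;

ii) $\Pi$ has mass $h$ at each of $0+$ and $0-$, with intervals $(0,\infty)$ and $(-\infty,0)$.

Since $\phi_h(v)|Q'(v)|=(h^{-2}-1)|v|\phi(v)$ and $|s(v)|\le|v|$, condition (10) holds. Also, $Y$ has all moments.

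Now take $\sigma=0$, so that $U=Z$. The event $V=0$ has probability $h$, and conditional on it $Z\sim N(0,h^2)$. The choices of $d_0$ and $d_1$ therefore give

$$E(YZ^2)=0,\qquad E(YZ)=1.$$

Hence $\alpha=1$, $\lambda=-\mu_y$ and $t=y$, so that

$$A(y,u)=yu-1,\qquad B(y,u)=u(y-u).$$

At an endpoint $v>1$ the response is $1/v$, and $A=0$. At a non-zero endpoint $v\le1$ the response is $v$, and $B=0$. At the endpoint zero, $B=0$ for every response.

As $h\downarrow0$ we have $V\to Z$, with $|s(V)|\le|Z|$. Dominated convergence and $E(Z^3)=0$ give

$$h^3d_0\to-E\{s(Z)Z^2\}=\int_1^\infty(z^3-z)\phi(z)\,dz=2\phi(1),$$

while $d_1=O(h^{-2})$. Consequently,

$$\lambda=-hd_0+O(1)\sim-2\phi(1)h^{-2},\qquad\sigma_y^2=h(d_0^2+d_1^2)-\lambda^2+O(1)\sim4\phi(1)^2h^{-5}.$$

For small $h$, all the hypotheses of Lemma A.2 therefore hold, and at $\sigma=0$,

$$\Lambda\sim h^{1/2},\qquad R\sim\frac{h^{5/2}}{2\phi(1)}.$$

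Choose $h=(1.01\Lambda_1)^2$. Since $1.01^5/\{2\phi(1)\}<2.2$, for all sufficiently small $\Lambda_1$ the model $G^{(0)}$ has $\Lambda>\Lambda_1$ and $R<3\Lambda_1^5$. By Lemma A.2, these inequalities persist for small $\sigma>0$, and $G^{(\sigma)}$ satisfies Conditions 2.1 and 3.1 with $\rho(e_*)\le C\sigma$. Theorem 4.1 now gives $\mathcal C(G^{(\sigma)})\ge1/(C\sigma)$, which tends to infinity as $\sigma\downarrow0$. ∎
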